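# Optimal Control of Finite Markov Processes with Long Measurement Delays

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Åström [1] enclosed the minimal cost of controlling a partially observed Markov process between two bounds: the cost with complete state information, and the cost of the best open-loop schedule. He also remarked that delaying the measurements by a possibly time-varying amount gives a hierarchy of problems, which ends with the open-loop problem. His bounds hold throughout this hierarchy, but they do not involve the delay. We ask how far they can be improved when the delay is long.

If the process forgets its past under all controls, old measurements are useless. In general, however, the controller can try to preserve what has been measured until the result arrives. Even a small chance of doing so is valuable when there is time for many attempts. The answer therefore depends on how the delay $s$ compares with the horizon $N$.

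We consider time-invariant systems with finitely many states, outputs and controls, and we measure cost per step. The problem is stated in Section II. In Section III we construct a number $\varphi$ which depends neither on the delay nor on the observation matrix. Up to any prescribed error, $\varphi$ is a lower bound for the cost over long horizons as soon as the delay exceeds a constant times $\log N$. If the observation matrix has linearly independent rows, it is also an upper bound until the delay becomes a fixed fraction of $N$.

For such matrices the hierarchy is therefore flat, up to the prescribed error, on the whole range
$$K\log N\le s\le N/K .$$
In this range it does not pay to make the instrument faster, or to make it exact. This is discussed in Section IV.

Section V contains two examples. The first shows that the logarithm cannot be replaced by a function of smaller order. The second shows that without the rank condition no fixed power of the logarithm will do. For every positive integer $k$ we construct a finite system whose cost passes from nearly zero to nearly the open-loop value when the delay has order $(\log N)^k$. Earlier work is described in Section VI.

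## II. STATEMENT OF THE PROBLEM

The states are $1,\dots,n$, and $x_1$ has distribution $p$. At time $t$ a control $u(t)$ is chosen from a finite set $U$. The cost $g(u(t),x_t)\in[0,1]$ is incurred, and $x_{t+1}$ is drawn from row $x_t$ of a stochastic matrix $P(u(t))$. The output $y_t$ is a function of $x_t$ and of independent measurement noise, and its distribution is row $x_t$ of the observation matrix $Q$. As in [1], costs are not observed.

A *delay* is a sequence of nonnegative integers $s(t)$. A control law is admissible if $u(t)$ is a function of $y_1,\dots,y_{t-s(t)}$. When $s(t)\ge t$, no output may be used.

**P.1** Determine, for long horizons and long delays,
$$V_N(s)=\min\ \frac1N\,E\sum_{t=1}^N g(u(t),x_t),\tag{2.1}$$
where the minimum is over admissible control laws.

Let $V_N'$ be the value of (2.1) for $Q=I$ and $s=0$. Let $b_N(w)$ be the least cost per step of a schedule of length $N$ started from the distribution $w$, and put $V''_N=b_N(p)$. In this setting the bounds of [1, Theorems 4 and 5] become
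$$V_N'\le V_N(s)\le V_N''.\tag{2.2}$$

We use two published results.

**(R1)** [2] For finite state and control sets, the limit $b(w)=\lim_N b_N(w)$ exists for every $w$.

Each $b_N$ is 1-Lipschitz in the $\ell^1$ norm, so this convergence is uniform in $w$.

**(R2)** Simon's factorization forest theorem [3]. Fix a homomorphism from the nonempty words over a finite alphabet into a finite semigroup. There is a number $h^*$ such that every nonempty word is the root of a tree of height at most $h^*$ with the following properties. The leaves are letters, and every other node is the concatenation of its two or more children. If a node has at least three children, they all have the same image, and this image is idempotent.

Logarithms are natural unless a base is shown.

## III. SOLUTION OF THE PROBLEM

### A. An Associated Problem

A *word* $v$ is a finite sequence of controls, and $P_v$ is the corresponding product of transition matrices. Since a schedule may begin with $v$,
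$$b(w)\le b(wP_v).\tag{3.1}$$

A nonempty word $e$ is a *holding word* if $P_e$ and $P_e^2$ have the same pattern of positive entries. Some power of every nonempty word is a holding word. For such a word the relation $P_e(i,j)>0$ is transitive, so $P_e$ is strictly positive on $C\times C$ for each of its recurrent classes $C$. Hence $\Pi_e=\lim_r P_e^r$ exists, and
$$w\Pi_e=\sum_C\alpha_e(w,C)\,\pi_{e,C}.$$
Here $\alpha_e(w,C)$ is the probability of absorption in $C$, and $\pi_{e,C}$ is the stationary distribution on $C$. We write $\alpha_e(i,C)$ when $w$ is concentrated at $i$.

Imagine a controller which applies a word $v$, repeats a holding word until equilibrium is reached, and is then told the recurrent class. After finitely many such operations it switches to a schedule. Its minimal cost is described by $\varphi_0=b$ and
$$\varphi_{r+1}(w)=\min\Big\{\varphi_r(w),\ \inf_{v,e}\sum_C\alpha_e(wP_v,C)\,\varphi_r(\pi_{e,C})\Big\},\tag{3.2}$$
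where $v$ may be empty. The functions $\varphi_r$ decrease to a limit $\varphi$, which satisfies
$$0\le\varphi\le b,\qquad \varphi(w)\le\sum_C\alpha_e(wP_v,C)\,\varphi(\pi_{e,C})\quad\text{for all }v,e.\tag{3.3}$$

Suppose that $C$ is a recurrent class of both $e$ and $e'$. Taking $v$ empty in (3.3) gives $\varphi(\pi_{e',C})\le\varphi(\pi_{e,C})$, and symmetry gives equality. We may therefore write
$$\varphi_C=\varphi(\pi_{e,C}).$$
There may be infinitely many distributions $\pi_{e,C}$, but there are fewer than $2^n$ numbers $\varphi_C$. The lower bound rests on this fact.

### B. A Property of Long Control Sequences

An actual controller need not repeat any word. We show that it nevertheless cannot avoid coming close to equilibrium at short intervals. Call a holding word $e$ *$\delta$-settled* if
$$|P_e(i,j)-\Pi_e(i,j)|\le\delta\,\Pi_e(i,j)\quad\text{for all }i\text{ and all recurrent }j.\tag{3.4}$$
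From any state, such a word leads to a recurrent state with probability at least $1-\delta$.

**LEMMA 1.** *For every $\delta>0$ there is an $\ell$ such that every word of length $\ell$ contains a $\delta$-settled word as a consecutive factor.*

PROOF: First let $e=e_1\cdots e_L$, where the factors have length at most $r$ and share one idempotent pattern. Their positive entries are at least some $\rho>0$ that depends only on $r$ and $P$. Put $\theta=(1-\rho)^{\lfloor L/2\rfloor}$, and write $e=e'e''$ with at least $\lfloor L/2\rfloor$ factors in each part. Fix a state $i$, a recurrent class $C$, and $j\in C$.

By transitivity, each factor takes any state to a recurrent state with probability at least $\rho$. Thus the state after $e'$ is transient with probability at most $\theta$. With $a=P_{e'}(i,C)$ we get $a\le\alpha_e(i,C)\le a+\theta$.

On $C\times C$ all entries of every factor are at least $\rho$. The rows of $P_{e''}$ indexed by $C$ therefore differ by at most $\theta$ in each entry, and $\pi_{e,C}$ is a mixture of these rows. Consequently $|P_e(i,j)-a\pi_{e,C}(j)|\le2\theta$, and
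$$|P_e(i,j)-\Pi_e(i,j)|\le3\theta .$$
If the pattern vanishes at $(i,j)$, both entries are zero. Otherwise $\Pi_e(i,j)=\alpha_e(i,C)\pi_{e,C}(j)\ge\rho^2$. So there is an $L(r)\ge3$ such that $e$ is $\delta$-settled whenever $L\ge L(r)$.

Now apply (R2) to the map that takes a word to its pattern. Put $r_0=1$, $r_{h+1}=r_hL(r_h)$ and $\ell=r_{h^*}+1$. In the tree of a word of length $\ell$, call a node of height $h$ long if its length exceeds $r_h$. The root is long and no leaf is long. Take a long node of least height, say $h+1$. Its children have length at most $r_h$, so there are more than $L(r_h)$ of them. This node is $\delta$-settled. Q.E.D.

### C. The Lower Bound

Fix $0<\varepsilon\le1/2$. We shall show that $V_N(s)\ge\varphi(p)-5\varepsilon$ when $N$ is large and $s(t)\ge K\log(t+1)$, for a suitable $K$.

Each use of Lemma 1 makes an error of order $\delta$, and the number of uses grows with $N$, so these errors cannot simply be added. We shall bound them by the movement of a process that takes the values $\varphi_C$, and then offset them by a convex change of scale.

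Put $\kappa=\varepsilon2^{-n}$ and $\delta=\kappa/30$, and take $\ell$ from Lemma 1. By conditioning on the measurement noise, we may assume that $u(t)$ is a function of $x_1,\dots,x_{t-s(t)}$. Extend the law beyond time $N$ by a constant control.

*Blocks and cells.* Divide time into blocks $j=1,2,\dots$, where block $j$ consists of $c_j=\lceil A\log(j+1)\rceil$ cells of length $\ell$. Using (R1), choose $A$ so large that
$$\sum_j \exp(-2\delta^2c_j)\le\varepsilon/4,\qquad b_M\ge b-\varepsilon\quad\text{for }M\ge\ell c_1.\tag{3.5}$$
Let $K\ge2\ell(A+2)$. A time $t\le N$ in block $j$ satisfies $t\ge j$, and hence $s(t)\ge2\ell c_j$. It follows that

(∗) the controls in blocks $1,\dots,j+1$ are determined by the states before block $j$.

In particular, the controls in the first two blocks are deterministic.

In each cell choose a $\delta$-settled factor $e$ of the control word by a fixed rule. If the state just after $e$ lies in a recurrent class $C$ of $e$, give the cell the *label* $\varphi_C$. Otherwise leave it unlabeled. By (∗) and (3.4), a cell is unlabeled with conditional probability at most $\delta$, given the trajectory up to its first instant.

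Call block $j$ *bad* if more than $2\delta c_j$ of its cells are unlabeled. The number of its unlabeled cells is stochastically dominated by a binomial variable with parameters $c_j,\delta$. By Hoeffding's inequality and (3.5), the number $B$ of bad blocks satisfies
$$EB\le\varepsilon/4.\tag{3.6}$$

For the purpose of the analysis, select one cell uniformly in each block. The selections are independent of each other and of the process. Let $Y_j$ be the label of the cell selected in block $j$; it may be undefined. Put $Y_0=\varphi(p)$. Let $\chi_j$ indicate that both $Y_j$ and $Y_{j+1}$ are defined, and put
$$\Delta_j=\chi_j\,|Y_{j+1}-Y_j| .$$
Any product with $\chi_j=0$ is read as zero.

*Adjacent labels.* Let $j\ge1$. Condition on the selections and on the trajectory up to the start of the selected factor $e$ in block $j$, and let $i$ be the state at that time. By (∗), the selected factor $e'$ of the next block and the intervening word $v$ are now fixed.

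Let $\mu(C,C')$ be the conditional probability that $e$ and $e'$ end in their recurrent classes $C$ and $C'$. Two applications of (3.4) give
$$(1-\delta)^2\mu^*\le\mu\le(1+\delta)^2\mu^*,\qquad \mu^*(C,C')=\alpha_e(i,C)\,\alpha_{e'}(\pi_{e,C}P_v,C').$$
Hence $|\mu-\mu^*|\le3\delta\mu$. By (3.3) we have $\sum_{C'}\mu^*(C,C')(\varphi_{C'}-\varphi_C)\ge0$. Thus, for every $C$,
$$\sum_{C'}\mu(C,C')(\varphi_{C'}-\varphi_C)\ge-3\delta\sum_{C'}\mu(C,C')\,|\varphi_{C'}-\varphi_C|.\tag{3.7}$$
The same argument applies to $j=0$, with $p$ in place of $\pi_{e,C}$ and $\varphi(p)$ in place of $\varphi_C$.

Let $\Lambda$ consist of $\varphi(p)$ and all the $\varphi_C$, so that $|\Lambda|\le2^n$. Define
$$\psi(z)=z+\kappa\sum_{a\in\Lambda}|z-a|,\qquad 0\le z\le1 .$$
Then $z\le\psi(z)\le z+\varepsilon$, and $\psi$ is 2-Lipschitz. For $a\in\Lambda$, convexity gives
$$\psi(z)-\psi(a)\ge\beta_a(z-a)+\kappa|z-a|,$$
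where $\beta_a=1+\kappa\sum_{a'\in\Lambda,\,a'\ne a}\operatorname{sign}(a-a')\in[0,2]$. Together with (3.7), this yields
$$E\,\chi_j\big(\psi(Y_{j+1})-\psi(Y_j)\big)\ge(\kappa-6\delta)\,E\Delta_j.\tag{3.8}$$

*Gaps.* Fix $J\ge1$. An interval $[j,j']\subseteq[0,J]$ with $j'\ge j+2$ is a *gap* if $Y_j$ and $Y_{j'}$ are defined and all labels between them are undefined. Let $G$ be the sum of $|Y_{j'}-Y_j|$ over all gaps. Each index belongs to at most two gaps, so the gaps that contain a bad block contribute at most $2B$.

For the other gaps, condition on the whole trajectory, and let $E'$ denote expectation over the selections. The $Y_j$ are now independent. Let $\widetilde Y_j$ be independent variables, each distributed as $Y_j$ conditioned on being defined. An interval $[j,j']$ without bad blocks contributes to $E'G$ at most
$$(2\delta)^{j'-j-1}E'|\widetilde Y_{j'}-\widetilde Y_j|
\le(2\delta)^{j'-j-1}\sum_{i=j}^{j'-1}E'|\widetilde Y_{i+1}-\widetilde Y_i|
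\le2(2\delta)^{j'-j-1}\sum_{i=j}^{j'-1}E'\Delta_i .$$
The last step uses $E'\chi_i\ge(1-2\delta)^2\ge1/2$.

A given $i$ occurs for at most $d$ intervals with $j'-j=d$, and
$$\sum_{d\ge2}d(2\delta)^{d-1}=(1-2\delta)^{-2}-1\le6\delta .$$
Therefore
$$EG\le12\delta\sum_{j<J}E\Delta_j+2EB.\tag{3.9}$$

Let $\widehat Y$ be the last defined term among $Y_0,\dots,Y_J$. Sum the increments of $\psi$ between successive defined terms. By (3.8), (3.9) and (3.6),
$$E\psi(\widehat Y)-\psi(Y_0)\ge(\kappa-30\delta)\sum_{j<J}E\Delta_j-4EB\ge-\varepsilon .$$
Thus $E\widehat Y\ge\varphi(p)-2\varepsilon$. Let $\overline Y_J$ equal $Y_J$ when that is defined and zero otherwise. Then
$$E\overline Y_J\ge\varphi(p)-2\varepsilon-\delta.\tag{3.10}$$

*The cost.* Condition again on the selections and on the trajectory up to the start of the selected factor $e$ in block $J$, where the state is $i$. Put $S=\sum_C\alpha_e(i,C)\varphi_C$. By (3.4), the conditional mean of $\overline Y_J$ is at most $(1+\delta)S$, and the distribution of the state after $e$ dominates $(1-\delta)\sum_C\alpha_e(i,C)\pi_{e,C}$.

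The rest $v$ of block $J$ and all controls of block $J+1$ are fixed by (∗). The conditional cost per step of block $J+1$ is therefore at least
$$(1-\delta)\sum_C\alpha_e(i,C)\,b_{\ell c_{J+1}}(\pi_{e,C}P_v)\ge(1-\delta)S-\varepsilon ,$$
by (3.5), (3.1) and (3.3). By (3.10), its expected cost per step is at least $\varphi(p)-3\varepsilon-3\delta\ge\varphi(p)-4\varepsilon$.

The first block satisfies the same bound by (3.5). An incomplete final block has length at most $\ell c_N$, which is at most $\varepsilon N$ for large $N$. Hence $V_N(s)\ge\varphi(p)-5\varepsilon$.

### D. Results

Replacing $\varepsilon$ by $\varepsilon/5$, we have proved

**THEOREM 1.** *For the system of Section II and every $\varepsilon>0$ there is a $K$, independent of $Q$, such that*
$$V_N(s)\ge\varphi(p)-\varepsilon$$
*whenever $N\ge K$ and $s(t)\ge K\log(t+1)$ for all $t\le N$.*

Under a rank condition this bound is attained, even with much longer delays.

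**THEOREM 2.** *Suppose that the rows of $Q$ are linearly independent.*

*(i) If $t-s(t)\to\infty$, then $\limsup_N V_N(s)\le\varphi(p)$.*

*(ii) For every $\varepsilon>0$ there is a $K$ such that $V_N(s)\le\varphi(p)+\varepsilon$ whenever $s(t)+1\le N/K$ for all $t\le N$.*

PROOF: We first imitate one operation of the associated problem, starting from a distribution $w$. Apply $v$, and then apply $e$ a large number $H$ of times. Apply $e$ another $H$ times, recording the output at the start of each repetition. Continue to repeat $e$, at least $H$ more times, until the recorded outputs are available at all later times. Then declare the class $\widehat C$ for which $\pi_{e,\widehat C}Q$ is closest to the empirical distribution of those outputs.

Let $H\to\infty$. With probability tending to one, the first $H$ repetitions end in a recurrent class. The vectors $\pi_{e,C}Q$ are distinct by the rank condition, so the law of large numbers shows that this class is declared with probability tending to one. Given the class $C$ and the record, the final repetitions bring the distribution of the state to $\pi_{e,C}$. Thus the joint law of $\widehat C$ and the final state converges to
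$$(C,i)\mapsto\alpha_e(wP_v,C)\,\pi_{e,C}(i),$$
uniformly in the additional waiting time.

Choose $r\ge1$ with $\varphi_r(p)\le\varphi(p)+\varepsilon$. Unfolding (3.2) gives a finite tree of operations, of depth at most $r$, for which the mean of $b$ at the leaves is at most $\varphi(p)+2\varepsilon$. Follow this tree, with $H$ so large that each operation has error at most $\varepsilon/r$ in total variation. At a leaf $w$, use an optimal schedule for $w$ during the remaining time.

The joint law of the leaf and the state on arrival is within $\varepsilon$ of the ideal law. The arrival time is determined by the leaf; let $T$ be its largest value. If $T\le\varepsilon N$ and $N$ is large, (R1) gives $V_N(s)\le\varphi(p)+5\varepsilon$.

In case (i), $T$ is finite and independent of $N$. In case (ii), $T\le K'(1+\max_{t\le N}s(t))$, where $K'$ does not depend on $s$ or $N$. Both statements follow. Q.E.D.

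## IV. DISCUSSION OF THE RESULTS

Theorem 2 with $Q=I$ and $s=0$, together with (3.3), shows that
$$\limsup_N V_N'\le\varphi(p)\le\lim_N V_N''.$$
Either inequality can be strict. Let the task be to guess a binary state which is initially fair. If the state is redrawn at every step, then $V'_N=0$ and $\varphi(p)=1/2$. If it never moves, then $\varphi(p)=0$ and $V_N''=1/2$.

Theorems 1 and 2 thus improve the two sides of (2.2) for long horizons. Where both apply, they meet.

**THEOREM 3.** *Suppose that the rows of $Q$ are linearly independent. For every $\varepsilon>0$ there is a $K$ such that*
$$|V_N(s)-\varphi(p)|\le\varepsilon$$
*for all $N\ge K$ and all delays with $K\log(t+1)\le s(t)\le N/K$ for $t\le N$.*

PROOF: Take twice the larger of the constants in Theorems 1 and 2(ii). Q.E.D.

For example, the constant delays $\lceil(\log N)^2\rceil$, $\lceil\sqrt N\rceil$ and $\lceil N/\log N\rceil$ all give the limiting cost $\varphi(p)$. An exact instrument with the first delay is asymptotically no better than a very noisy instrument of rank $n$ with the last.

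Under the same rank condition, the theorems give a gap in the horizon needed to compensate for a constant delay $s$. Every cost level above $\varphi(p)$ is reached with a horizon linear in $s$. Apart from horizons of bounded length, a level below $\varphi(p)$ requires a horizon exponential in $s$, if it can be reached at all.

The rank condition is necessary if Theorem 2 is to hold for all $P$, $g$ and $p$. If the rows of $Q$ are dependent, there are distributions $\mu$ and $\nu$ with disjoint supports and $\mu Q=\nu Q$. Let the state be redrawn from $\mu$ when it lies in the support of $\mu$, and from $\nu$ otherwise. Take $p=(\mu+\nu)/2$, and charge one unit for guessing the wrong support. Then $\varphi(p)=0$, while $V_N(s)=1/2$ for every delay.

This system still has a flat hierarchy, although at a different level. Example 2 shows that flatness itself can fail.

## V. EXAMPLES

### Example 1

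We show that the logarithm in Theorems 1 and 3 has the right order. Let $Q=I$, and let the states be *idle*, $B_0$, $B_1$, *won* and *lost*. The process starts idle, and the last two states are absorbing. The cost is 0 in *won* and 1 elsewhere. On the other three states the controls act as follows.

- *Draw* leads to $B_0$ or $B_1$ with equal probabilities.
- *Wait* preserves $B_i$ with probability $1/2$, and otherwise leads to *idle*.
- *Guess $i$*, for $i=0,1$, takes $B_i$ to *won* and $B_{1-i}$ to *lost*.

Waiting and guessing leave *idle* unchanged.

Let the delay be a constant $s$. Drawing, waiting $s$ times and guessing the observed bit wins with probability $2^{-s}$ and never loses. This cycle can be repeated.

For a bound in the other direction, condition on $x_1,\dots,x_{t-s}$, which fixes the controls through time $t$. If one of the $s$ controls preceding time $t$ is a draw, then $B_0$ and $B_1$ are equally likely at time $t$. Otherwise their total probability is at most $2^{-s}$. At each step, therefore, the probability of entering *won* exceeds that of entering *lost* by at most $2^{-s}$. The two arguments give
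$$\tfrac12-N2^{-s-1}\le V_N(s)\le(s+2)2^s/N.\tag{5.1}$$

A schedule that draws and then guesses costs $1/2+1/N$. Hence $\varphi(p)=1/2$, by (5.1) and Theorem 3. Nevertheless $V_N(s)\to0$ if $s\le c\log_2N$ with $c<1$.

### Example 2

Fix an integer $k\ge1$. We construct a system with two outputs and $2k+3$ controls. Its first part produces a hidden sign. The best bias that can be given to this sign is inversely proportional to the time spent producing it. Its second part amplifies a bias by a factor of order $(\log N)^k$, and by no more.

The controls are *wait*, *test*, *report 0*, *report 1*, *keep$_j$* for $1\le j\le k$, and *pass$_j$* for $1\le j<k$.

*Rounds.* A round begins at time 1 and after every control other than *wait* and *test*. At its beginning a fresh fair bit is drawn, and this bit is the output throughout the round. Nothing else is observed. A round is *complete* if it ends with a report. A report that differs from the bit sets a permanent error flag.

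A complete round consists of runs. Run $i$ has $L_i\ge0$ waits, followed by *test* or by the final report. Put $z_i=2^{-L_i}$, and let $D=\sum_i(L_i+1)$ be the duration of the round. At the end of each run an independent hidden test returns $+$, $-$ or nothing, with the following probabilities.

| | $+$ | $-$ |
|---|---|---|
| $i=1$ | $z_1^2/80$ | $(L_1+1)z_1^4/10$ |
| $i\ge2$ | $2z_{i-1}z_i/10$ | $\big(z_{i-1}^2+z_i^2+(L_i+1)z_i^4\big)/10$ |

The *verdict* of the round is the first sign returned, or a fair sign if none is returned.

Finitely many states suffice for this. A flag that is cleared with probability $1/2$ at each wait survives run $i$ with probability $z_i$. A three-valued counter detects whether at most one of $L_i$ fair tosses is tails, an event of probability $(L_i+1)z_i$. After multiplication by 10, each row of the table has at most five terms, counting $z_{i-1}z_i$ twice. Each term is the probability of a conjunction of such events and of fair tosses. The test chooses one of ten equally likely cases, and each term is assigned its own case. Every run carries separate flags for its own test and for the next one, which makes the tests independent.

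The *bias* of a random sign is $P(+)-P(-)$.

**LEMMA 2.** *(a) The verdict of every fixed complete round of duration $D$ satisfies $P(+)\le e^{1/D}P(-)$.*

*(b) For every integer $d\ge1$ there is a complete round with $d\le D\le16d$ whose verdict has bias at least $2^{-16}/d$.*

PROOF: Write $z=z_0=z_1$, and let $S_i$ be the probability that the first $i-1$ tests return nothing. The bias $f$ satisfies
$$10f=\frac{z^2}8-\sum_iS_i\Big[(z_i-z_{i-1})^2+(L_i+1)z_i^4\Big].\tag{5.2}$$
As long as the runs have equal lengths, each test returns a sign with probability at most $z^2/2$. Thus $S_i\ge1/2$ if the first $i-1$ runs are equal and $i-1\le z^{-2}$.

If the first change of length occurs at some $i\le z^{-2}+1$, then $|z_i-z_{i-1}|\ge z/2$, and (5.2) gives $f\le0$. If the round begins with $z^{-2}$ equal runs, these contribute at least $z^2/2$ to the sum, and again $f\le0$. In the remaining case all runs are equal and all $S_i\ge1/2$, so
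$$10f\le\frac{z^2}8-\frac{Dz^4}2\le\frac1{128D}.$$
Since $P(+)/P(-)=(1+f)/(1-f)$, this proves (a).

For (b), take the least $L$ with $4^L\ge64d$. Then $L\ge3$ and $4^L<256d$. Use runs with $L$ waits each, and just enough of them to make $D\ge d$. Then $D\le d+L\le4^L/16<16d$, and (5.2) gives
$$10f\ge\frac{z^2}8-Dz^4\ge\frac{z^2}{16}\ge\frac1{4096d}.$$
Q.E.D.

*The amplifier.* Each level $j=1,\dots,k$ has two hidden registers: a sign $R_j$ and a candidate $Z_j\in\{+,-,0\}$. To *draw* a register is to give it a fresh fair sign. All registers are drawn initially.

When a sign is *fed* to level $j$, a fair coin is tossed. If the coin shows heads and the sign equals $Z_j$, nothing changes. Otherwise $Z_j$ becomes 0. The controls act as follows.

- A report feeds the verdict of its round to level 1.
- *Keep$_j$* copies $Z_j$ into $R_j$ unless $Z_j=0$. It then draws $Z_j$ and all registers of lower levels.
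- *Pass$_j$* feeds $R_j$ to level $j+1$. It then draws all registers of levels $1,\dots,j$.

The cost is 0 if $R_k=+$ and the error flag is not set. Otherwise it is 1. This completes the description of the system.

A *trial* of level $j$ lasts from one drawing of $Z_j$ to the next, and a *period* lasts from one drawing of $R_j$ to the next. Fix a sequence of controls. The signs $\sigma_1,\dots,\sigma_M$ fed during a trial come from disjoint rounds or lower periods inside that trial. They are therefore independent, and the final candidate satisfies
$$P(Z=\pm)=2^{-M-1}\prod_{i=1}^MP(\sigma_i=\pm).\tag{5.3}$$
The candidates $Z^{(1)},Z^{(2)},\dots$ to which *keep$_j$* has been applied so far in a period are also independent. Let $\gamma_i$ be the probability that all of them with index greater than $i$ are zero. Then
$$P(R_j=\pm)=\frac{\gamma_0}2+\sum_{i\ge1}\gamma_i\,P(Z^{(i)}=\pm).\tag{5.4}$$

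**THEOREM 4.** *For the system of Example 2, $V_N''=1/2$ for every $N$. For every $\varepsilon>0$ there is a $K$ such that*

*(i) $V_N(s)\ge\frac12-\varepsilon$ if $s(t)\ge K(\log(t+1))^k$ for all $t\le N$;*

*(ii) $V_N(s)\le\varepsilon$ if $s(t)+1\le(\log N)^k/K$ for all $t\le N$.*

PROOF: We may assume that $\varepsilon\le1/2$.

(i) Put $M(\tau)=\lceil A\log(\tau+1)\rceil$, where $A$ is so large that $k\sum_{\tau\ge1}2^{-M(\tau)}\le\varepsilon/2$. Choose $K$ so that the hypothesis implies $s(t)\ge M(t)^k/\varepsilon$. Call a complete round beginning at time $\tau$ *short* if its duration is at most $M(\tau)^k/\varepsilon$.

Draw in advance one fair bit for each time, to be used if a round begins then. All outputs and controls are functions of these bits, and the hidden coin tosses are independent of them.

Fix $t\le N$, and let $\mathcal S$ be the event that a short round is completed before time $t$. The event that the first such round begins at $\tau$ is determined by the outputs before $\tau$, and so is the report which ends it. This report is therefore wrong with conditional probability $1/2$. Consequently
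$$P(\mathcal S,\ \text{cost }0\text{ at time }t)\le\tfrac12P(\mathcal S).\tag{5.5}$$

Now fix bits for which $\mathcal S$ does not occur. The controls before time $t$ form a fixed sequence without short rounds. Modify the process so that a trial beginning at $\tau$ has its candidate set to zero when it receives more than $M(\tau)$ signs. This changes something only if the first $M(\tau)$ feeding coins of such a trial all show heads. At most $k$ trials begin at any one time, so the two processes differ with probability at most $\varepsilon/2$.

We claim that in the modified process, throughout any period of level $j$ beginning at or after $\tau$,
$$P(R_j=+)\le\exp\!\big(\varepsilon M(\tau)^{j-k}\big)\,P(R_j=-).\tag{5.6}$$
For $j=0$ we read this as a statement about the verdict of a complete round. It then follows from Lemma 2(a), since the round is not short.

Assume (5.6) for $j-1$, and consider a trial of level $j$ beginning at $\tau'\ge\tau$. If it receives more than $M(\tau')$ signs, its candidate is zero. Otherwise (5.3) bounds the logarithm of $P(Z=+)/P(Z=-)$ by
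$$M(\tau')\cdot\varepsilon M(\tau')^{j-1-k}\le\varepsilon M(\tau)^{j-k}.$$
Equation (5.4) carries this bound over to $R_j$, which proves (5.6).

For $j=k$ we get $P(R_k=+)\le e^\varepsilon/(1+e^\varepsilon)\le1/2+\varepsilon/4$. In the original process this probability is thus at most $1/2+\varepsilon$. Together with (5.5), this shows that the expected cost at every time $t\le N$ is at least $1/2-\varepsilon$.

A schedule is admissible for every delay, so (i) gives $V_N''\ge1/2$. Waiting forever attains this value.

(ii) Put $d=1+\max_{t\le N}s(t)$, and use only the round of Lemma 2(b). Its bit is available by the time of the report, so every report can be made correctly. Its verdict has bias $f_0\ge2^{-16}/d$. Put
$$M=\Big\lfloor\frac{\log N}{4k}\Big\rfloor,\qquad H=\big\lceil4^M\log(1/\varepsilon)\big\rceil .$$
The hypothesis gives $\log N\ge K^{1/k}$, so $N$ and $M$ are large when $K$ is.

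Let a period of level $j$ consist of $H$ trials, each of which receives $M$ signs and ends with *keep$_j$*. For $j<k$, end the period with *pass$_j$*. After the $H$ trials of level $k$, wait forever. Since $4^{Mk}\le\sqrt N$, the time used before this final wait is at most
$$16d\,(3HM)^k=O\big(\sqrt N(\log N)^{2k}\big).$$
This is at most $\varepsilon N$ when $K$ is large.

Let $f_j$ be the bias of $R_j$ after its $H$ trials. By (5.3) and convexity, a candidate is nonzero with probability at least $4^{-M}$, so $\gamma_0\le\varepsilon$ in (5.4). Given that it is nonzero, its bias is $\tanh(M\operatorname{artanh}f_{j-1})$. Hence
$$f_j\ge(1-\varepsilon)\tanh(Mf_{j-1})\ge\tfrac14\min(Mf_{j-1},1).\tag{5.7}$$
For $M\ge4$, induction gives
$$Mf_{k-1}\ge\min\big(4(M/4)^kf_0,\ M/4\big).$$
Because $f_0\ge2^{-16}K/(\log N)^k$, the right-hand side tends to infinity with $K$, uniformly in the admissible $N$ and $s$.

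For large $K$ the first inequality of (5.7) now gives $f_k\ge(1-\varepsilon)^2$, so that $P(R_k=-)\le\varepsilon$. Thus $V_N(s)\le2\varepsilon$, and replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. Q.E.D.

For a large constant delay $s$, the least horizon at which this system reaches a given cost in $(0,1/2)$ is therefore
$$\exp\big(\Theta(s^{1/k})\big).$$
For $k\ge2$ this lies strictly between the linear and exponential growth of Section IV.

The example with $k+1$ levels also shows that the rank condition cannot be removed from Theorem 3 by changing the limiting value and replacing $\log$ with $\log^k$. We do not know whether every finite system has a flat hierarchy beyond some power of $\log N$ that depends on the system.

## VI. NOTES

The hierarchy of delays is introduced in the Remark in Section II of [1], and the bounds (2.2) come from Section V of that paper. The reduction of a fixed delay to an undelayed problem on an enlarged state space is due to Altman and Nain [4] and Katsikopoulos and Engelbrecht [5], among others. Derman, Dalal and Mannor [6] compute the loss from delay in a discounted two-state example.

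The closest work on growing delays known to us is that of Levy [7]. He studies stochastic games in which the opponent's actions are seen late, and gives growth conditions under which a player retains the undelayed value. Here the state information is late, the undelayed value is generally lost, and the question is what replaces it. Strategies that wait for late signals, as in Theorem 2, are used for repeated games in [8].

Limits of words with idempotent patterns, and Simon's theorem as a tool for studying them, appear in work on probabilistic automata by Fijalkow, Gimbert and Oualhadj [9]. Lemma 1 is in that tradition. Fijalkow [10] separates polynomial from exponential numbers of repetitions in the same open-loop setting.

Example 2 uses two known devices. The comparison of run lengths through $z^2+z'^2\ge2zz'$ is due to Freivalds [11]. The amplifier iterates a test for runs of equal signs, of the kind used in finite-memory hypothesis testing [12]. Amplification by a power of a logarithm with bounded memory is known from the coin problem; see Brody and Verbin [13] and Steinberger [14]. A related gap between polynomial and stretched exponential time, for two-way probabilistic automata, was proved by Dwork and Stockmeyer [15].

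To our knowledge, the lower bound at logarithmic delay, the flat range in Theorem 3, and the thresholds of order $(\log N)^k$ in Theorem 4 have not appeared before.
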